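\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper, total={6in, 9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Anchor}{\mathsf{Anchor}}
\newcommand{\Prox}{\mathsf{Prox}}

\title{Stochastic Moving Anchors with Near-Optimal Block Coordinate Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G=(G_1,\dots,G_N)$ be a monotone operator, such as the saddle operator of a convex-concave function. Suppose that the block $G_i$ is $R_i$-Lipschitz and that $G$ has a zero within distance $D$ of the starting point. We give a randomized anchored method that finds a point $x$ with $\E\|G(x)\|^2\le\eps^2$ and evaluates $G_i$ only $\widetilde O(R_iD/\eps)$ times in expectation. Up to logarithms, this is what the blocks would cost if they did not interact, and it is optimal. For equal constants the total is $\widetilde O(N/\eps)$. The best earlier guarantees for general nonlinear monotone operators are of order $N^{3/2}/\eps$, and we prove that deterministic methods cannot improve on that order. No linearity, cocoercivity or variance decay is assumed. The method treats sampling error as a displacement of the anchor, to which resolvents turn out to be insensitive. A variant handles block-separable constraints with subpolynomial overhead.
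\end{abstract}

\maketitle

\section{Introduction}

Consider a smooth convex-concave problem
\begin{equation}\label{saddle}
\min_{x\in\mathbb{R}^{d_x}}\max_{y\in\mathbb{R}^{d_y}} f(x,y).
\end{equation}
Its solutions are the zeros of the monotone operator $G=(\nabla_xf,-\nabla_yf)$. Equilibria of monotone games with many players are described in the same way. Anchoring, which goes back to Halpern \cite{halpern}, gives the optimal rate for such equations. If $G$ is $R$-Lipschitz and a zero lies within distance $D$, the extra anchored gradient method (EAG) of Yoon and Ryu \cite{yoonryu} reaches $\|G\|\le\eps$ after $O(RD/\eps)$ evaluations of $G$.

In a large problem one would rather evaluate a single coordinate, or a single player's gradient, at a time. With this aim, Alcala, Chow and Sunkula \cite{acs25} proposed a stochastic version of their moving anchor method \cite{acs23}. It samples from $N=d_x+d_y$ components, each with its own Lipschitz constant $R_i$. Their $O(1/k^2)$ bound on $\|G(z^k)\|^2$ assumes that the variance at the $k$th iterate is $O(1/k^4)$. For a uniformly sampled coordinate the variance equals $(N-1)\|G(z^k)\|^2$, so in that case the assumption is stronger than the conclusion. This leaves open the question behind their work: \emph{can sampling keep the accelerated rate and reduce the total number of evaluations?}

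To see what is at stake, split $G$ into $N$ blocks with $R_i=1$ and take $D=1$. Then $R$ can be as large as $\sqrt N$, so EAG is guaranteed to succeed after $O(N^{3/2}/\eps)$ block evaluations. Variance reduction gives the same order. A saving of $\sqrt N$ is known for bilinear problems, but the methods that achieve it use the matrix structure. We show that it is available for every monotone operator. Write $R_\Sigma=R_1+\dots+R_N$. Our results are the following.

\begin{enumerate}
\item A stochastic moving anchor method reaches $\E\|G\|^2\le\eps^2$ with $\widetilde O(R_iD/\eps)$ expected evaluations of block $i$, simultaneously for all $i$ (Theorem \ref{main}). The total is $\widetilde O(R_\Sigma D/\eps)$. The blocks may have any dimensions, including one, and the global constant $R$ appears only in logarithms. Under strong monotonicity the convergence is linear.
\item With block-separable constraints or proximal terms, $(1+R_iD/\eps)\kappa^{o(1)}$ evaluations of block $i$ suffice, where $\kappa=16+RD/\eps$ (Theorem \ref{constrained}).
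\item For blocks of large dimension, every randomized method needs $\Omega(R_\Sigma D/\eps)$ evaluations (Theorem \ref{randlower}). If all $R_i$ equal $r$, every deterministic method needs $\Omega(N^{3/2}rD/\eps)$ (Theorem \ref{detlower}). In that case randomization saves a factor $\sqrt N$ and no more, up to logarithms.
\end{enumerate}

\section{Literature Review}

\subsection{Block Coordinate and Variance Reduced Algorithms}

For convex minimization, random coordinate updates replace the global smoothness constant by an average of coordinate constants \cite{nesterov,leesidford,aqry}. For saddle problems with bilinear coupling, sampling rows and columns gives similar gains \cite{zhangxiao,bach,cjst}. The first group of results relies on an objective function, and the second on linearity.

Block methods for nonlinear problems include stochastic block operator extrapolation \cite{kll}, cyclic dual averaging \cite{coder}, randomized primal-dual methods \cite{hja}, and the optimistic methods of \cite{tdlblock}, whose acceleration requires cocoercivity. Oracle and communication costs for distributed saddle problems are studied in \cite{lrs}. The closest work in purpose is that of Diakonikolas \cite{rem}, who obtains gains over full evaluations when the $R_i$ are very unequal. To our knowledge, none of these results improves on the order $N^{3/2}/\eps$ for a general monotone operator with $R_i=1$.

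One may also regard the blocks as the terms of a finite sum. Variance reduction then costs $\widetilde O(N+\sqrt N\,\overline R D/\eps)$ evaluations \cite{am,cad}, where $\overline R$ is the mean-square Lipschitz constant of the estimator. Zhou \cite{zhou} recently gave matching upper and lower bounds for linear-span methods in the finite-sum model. Uniform sampling of blocks has $\overline R=\sqrt N R$, and sampling in proportion to $R_i$ has $\overline R\le R_\Sigma$. The resulting leading terms are $NRD/\eps$ and $\sqrt N R_\Sigma D/\eps$. We remove the factor $\sqrt N$ from the second. This does not conflict with finite-sum lower bounds, because blocks take their values in mutually orthogonal subspaces.

\subsection{Anchoring and Related Techniques}

Anchoring has been combined with extragradient steps \cite{yoonryu,leekim21} and with Popov's scheme \cite{tdlpopov}. Deterministic moving anchors are analyzed in \cite{acs23,tdnt}. For oracles of bounded variance, near-optimal residual bounds follow from recursive regularization \cite{allenzhu,chenluo,leekim26} and, under samplewise assumptions, from dual anchoring \cite{yoonloizou}. Their noise-free terms involve the global constant $R$.

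Several of our ingredients have precedents. Nested regularized subproblems appear in \cite{allenzhu,chenluo}, and inexact proximal steps go back to Rockafellar \cite{rockafellar}. Lemma \ref{loo} is a leave-one-out argument of the kind used in algorithmic stability \cite{bousquet}. Estimators inherited along a binary tree are used in private optimization \cite{afkt}, and fractal step schedules appear in \cite{silver}. The lower bounds adapt the chain constructions of Nemirovsky \cite{nemirovsky} and the resisting oracles and hidden directions of Woodworth and Srebro \cite{ws}.

\section{Preliminaries}

\subsection{Notation}

Let $\Z=\mathbb{R}^{d_1}\times\dots\times\mathbb{R}^{d_N}$ with the Euclidean norm. The $i$th block of $z\in\Z$ is $z_i$, and superscripts count iterations. For a random vector or scalar $X$, put $\rms{X}=(\E\|X\|^2)^{1/2}$. Our standing assumption is the following.

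\begin{condition}\label{cond}
The operator $G:\Z\to\Z$ is monotone, that is, $\langle G(z)-G(z'),z-z'\rangle\ge0$ for all $z,z'$. There are known constants $R_i>0$ such that
\[
\|G_i(z)-G_i(z')\|\le R_i\|z-z'\|\qquad\text{for all } z,z'\in\Z,\ 1\le i\le N.
\]
\end{condition}

We write $R$ for a known Lipschitz constant of $G$. The value $(\sum_iR_i^2)^{1/2}$ is always allowed. A \emph{block evaluation} returns $G_i(z)$ for an index $i$ and a point $z$ chosen by the algorithm. We count block evaluations only.

For $s>0$, the resolvent and the Yosida approximation of $G$ are
\[
J_s=(I+sG)^{-1},\qquad Y_s=G\circ J_s=(I-J_s)/s.
\]
For any continuous monotone operator on $\Z$, these maps are defined everywhere, $J_s$ and $sY_s$ are nonexpansive, and $\|Y_s(v)\|\le\|G(v)\|$ \cite[Chapter 23]{bc}. Hence, for all $v$ and $w$,
\begin{equation}\label{yosida}
\|Y_s(w)\|\le\|G(v)\|+\frac{\|w-v\|}{s},\qquad Y_s\big(v+sG(v)\big)=G(v).
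\end{equation}
In particular $\|Y_s(\bar z)\|\le D/s$ if a zero of $G$ lies within distance $D$ of $\bar z$. It therefore suffices to find a point $x$ for which $G(x)$ approximates $Y_s(\bar z)$ with small relative error. The point $x$ itself need not be close to $J_s(\bar z)$.

\subsection{Exact Anchored Steps}

Fix an anchor $\bar z$ and a scale $s>0$. For a step $0<h<s$ and a \emph{shift} $\zeta\in\Z$, define
\begin{equation}\label{exact}
P_{h,\zeta}(z)=w-hY_h(w+\zeta),\qquad\text{where } w=z+\frac hs(\bar z-z).
\end{equation}
In the variable $z+\zeta$, this is a proximal step anchored at $\bar z+\zeta$. We also put
\[
H_\zeta(z)=G(z+\zeta)+\frac{z-\bar z}{s},\qquad
\rho_{h,\zeta}(z)=\|H_\zeta(P_{h,\zeta}(z))\|+\|Y_s(\bar z+\zeta)\|.
\]
The unique zero of $H_\zeta$ is $u_\zeta=\bar z-sY_s(\bar z+\zeta)$.

\begin{lemma}\label{steps}
With $w$ as in \eqref{exact}, the following hold.
\begin{enumerate}
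\item[(a)] $P_{h,\zeta}$ is $(1-h/s)$-Lipschitz and fixes $u_\zeta$.
\item[(b)] $\|H_\zeta(P_{h,\zeta}(z))\|\le\|H_\zeta(v)\|+\|z-v\|/h$ for every $v$. In particular, exact steps with shift $\zeta$ do not increase $\|H_\zeta\|$.
\item[(c)] $\|Y_h(w+\zeta)\|\le\rho_{h,\zeta}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^+=P_{h,\zeta}(z)$. Then $z^++\zeta=J_h(w+\zeta)$, which gives the Lipschitz bound and the identity $G(z^++\zeta)=Y_h(w+\zeta)$. Substituting,
\begin{equation}\label{residual}
H_\zeta(z^+)=\Big(1-\frac hs\Big)\Big(Y_h(w+\zeta)+\frac{z-\bar z}{s}\Big)=\frac{z-z^+}{h'},\qquad h'=\frac{h}{1-h/s}\ge h.
\end{equation}
So $P_{h,\zeta}$ is the resolvent of $H_\zeta$ with step $h'$. This completes (a), and (b) follows from \eqref{yosida} applied to $H_\zeta$. For (c), write
\[
H_\zeta(z^+)=\big[G(z^++\zeta)-G(u_\zeta+\zeta)\big]+\frac{z^+-u_\zeta}{s}.
\]
The two summands have nonnegative inner product, so the first has norm at most $\|H_\zeta(z^+)\|$. It remains to note that $G(u_\zeta+\zeta)=Y_s(\bar z+\zeta)$.
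\end{proof}

\section{The Stochastic Moving Anchor with Block Sampling}

\subsection{Random Shifts}

\begin{definition}
A random vector $\xi\in\Z$ with finitely many values is \emph{admissible} if its blocks are independent and have mean zero. Its \emph{energy} is $\En(\xi)=\sum_iR_i\,\E\|\xi_i\|^2$.
\end{definition}

\begin{lemma}\label{loo}
Let $\xi$ be admissible and let $X:\Z\to\Z$. Suppose that, for every $i$ with $\xi_i\not\equiv0$, we have $\|X_i(v)-X_i(v')\|\le aR_i\|v-v'\|$ whenever $v$ and $v'$ differ only in block $i$. Then, for every $v$,
\[
\E\langle X(v+\xi)-X(v),\xi\rangle\le a\,\En(\xi).
\]
If moreover $I-X$ is nonexpansive, then $\E\|X(v+\xi)-X(v)\|^2\le2a\,\En(\xi)$.
\end{lemma}

\begin{proof}
Let $\xi^{(i)}$ be $\xi$ with its $i$th block set to zero. It is independent of the centered vector $\xi_i$, so
\[
\E\langle X_i(v+\xi)-X_i(v),\xi_i\rangle=\E\langle X_i(v+\xi)-X_i(v+\xi^{(i)}),\xi_i\rangle\le aR_i\,\E\|\xi_i\|^2.
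\]
Sum over $i$. For the second claim let $V=X(v+\xi)-X(v)$. Nonexpansiveness gives $\|\xi-V\|\le\|\xi\|$, that is, $\|V\|^2\le2\langle V,\xi\rangle$.
\end{proof}

\begin{lemma}[Insensitivity to Random Shifts]\label{shift}
Let $\xi$ be admissible, and let $v,z,\zeta$ be deterministic. Let $T_\zeta$ be a composition of exact steps $P_{h_k,\zeta}$ with $\sum_kh_k\le t$. Then
\begin{align}
\rms{Y_h(v+\xi)-Y_h(v)}&\le\sqrt{2\En(\xi)/h}&&(h>0),\label{shiftY}\\
\rms{\rho_{h,\zeta+\xi}(z)-\rho_{h,\zeta}(z)}&\le2\sqrt{2\En(\xi)/h}&&(0<h<s),\label{shiftrho}\\
\rms{T_{\zeta+\xi}(z)-T_\zeta(z)}&\le\sqrt{2t\,\En(\xi)}.\label{shiftT}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{shiftY}, apply Lemma \ref{loo} to $X=hY_h$. Here $I-X=J_h$ is nonexpansive and $X_i=hG_i\circ J_h$ is $hR_i$-Lipschitz. Inequality \eqref{shiftrho} follows from the first identity in \eqref{residual} and from \eqref{shiftY} at the scales $h$ and $s$.

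For \eqref{shiftT}, let $\Phi_k(\zeta)$ be $\zeta$ plus the result of the first $k$ steps. Then $\Phi_0(\zeta)=z+\zeta$ and
\[
\Phi_k(\zeta)=J_{h_k}\Big(\big(1-\tfrac{h_k}{s}\big)\Phi_{k-1}(\zeta)+\tfrac{h_k}{s}(\bar z+\zeta)\Big).
\]
By induction every $\Phi_k$ is nonexpansive. Put $X(\zeta)=-T_\zeta(z)$, so that $I-X$ is the last of the maps $\Phi_k$. Unrolling \eqref{exact} shows that $X(\zeta)$ equals a constant vector plus $\sum_ka_kG(\Phi_k(\zeta))$, with fixed coefficients $0\le a_k\le h_k$. Thus $X_i$ is $tR_i$-Lipschitz, and Lemma \ref{loo} applies.
\end{proof}

Nonexpansiveness alone would bound the square of the left side of \eqref{shiftY} by $h^{-2}\E\|\xi\|^2$. The lemma replaces one factor $1/h$ by $R_i$. As a result, a step of length $h$ needs block $i$ only with probability about $hR_i$.

To exploit this we work with \emph{formal sums} $v=\sum_ja_jG(x^j)$. Such a sum is stored as a list of points $x^j$ and nonzero real coefficients $a_j$, and $G$ is not evaluated. Its \emph{mass} is $\sum_j|a_j|$. Given a parameter $Q$, the operation $\Sample(v)$ draws independent Bernoulli variables $\chi_{ij}$ with means $p_{ij}=\min\{1,Q|a_j|R_i\}$. It evaluates $G_i(x^j)$ when $\chi_{ij}=1$, and returns the vector with blocks
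\[
\Sample(v)_i=\sum_j\frac{\chi_{ij}}{p_{ij}}\,a_jG_i(x^j).
\]
The expected number of evaluations of block $i$ is at most $QR_i$ times the mass. Conditionally on everything drawn earlier, $\xi=\Sample(v)-v$ is admissible. Terms with $p_{ij}=1$ have no variance, so
\begin{equation}\label{energy}
\En(\xi)\le\frac1Q\sum_j|a_j|\,\|G(x^j)\|^2.
\end{equation}

\subsection{The Algorithm}

Two difficulties shape the method. First, Lemma \ref{shift} needs independence, whereas the sampling errors of successive steps depend on one another. We therefore arrange the steps in binary trees and let each step inherit only the errors of its ancestors. Second, a new shift can create a large residual at short scales. Each subtree therefore begins with a longer proximal step, computed recursively, which damps that residual. These steps make up a small fraction of the total length, so the recursion is cheap.

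Fix a top scale $S>0$. Let $\ell$ be the least integer $\ell\ge6$ with $2^\ell\ge256\,\ell^5SR$, and set
\begin{equation}\label{params}
n=\lceil\log_2(32\ell^3)\rceil,\qquad\theta=2^{-n},\qquad\delta=\frac1{4\ell^2},\qquad Q=\Big(\frac{768\,\ell}{\theta^2}\Big)^2,\qquad\tau_j=2^{j-\ell}S\quad(j\in\mathbb{Z}).
\end{equation}
Then $\ell=O(\log(2+SR))$, and
\begin{equation}\label{paramfacts}
\frac1{64\ell^3}\le\theta\le\frac1{32\ell^3},\qquad n\ell\theta\le\frac14,\qquad\tau_0R\le\theta\delta.
\end{equation}

We define a procedure $\Anchor(\bar z,s)$ for $s=\tau_m$ with $m\le\ell$. If $m\le0$, it returns $\bar z$.

If $m\ge1$, take $n$ complete binary trees of height $m$, with leaves at height $0$. Number their nodes $k=1,\dots,K$, one tree after another, in preorder: first a node, then its left subtree, then its right subtree. Let $p(k)$ be the parent of $k$, with $p(k)=0$ for a root. Assign the step
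\[
h_k=\tau_0\ \text{ to a leaf},\qquad h_k=\theta\tau_j=\tau_{j-n}\ \text{ to a node of height } j\ge1.
\]
Starting from $z^0=w^0=\hat w^0=\bar z$, perform for $k=1,\dots,K$ the updates
\begin{align}
w^k&=z^{k-1}+\frac{h_k}{s}(\bar z-z^{k-1}),\label{alg1}\\
\hat w^k&=\hat w^{p(k)}+\Sample\big(w^k-w^{p(k)}\big),\label{alg2}\\
x^k&=\Anchor(\hat w^k,h_k),\label{alg3}\\
z^k&=w^k-h_kG(x^k).\label{alg4}
\end{align}
Finally, return
\begin{equation}\label{alg5}
x=\Anchor(\hat w,s/2),\qquad\text{where }\hat w=\bar z+\Sample\big(\tfrac12(z^K-\bar z)\big).
\end{equation}

The differences $w^k-\bar z$ and $z^k-\bar z$ are kept as formal sums, and their coefficients are deterministic. Only the points $\hat w^k$, $\hat w$, $x^k$ and $x$ are computed, and all evaluations of $G$ occur inside $\Sample$.

Let $\xi^k$ be the sampling error in \eqref{alg2}, and put $\zeta^k=\hat w^k-w^k$. Then
\[
\zeta^0=0,\qquad\zeta^k=\zeta^{p(k)}+\xi^k.
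\]
Step $k$ approximates $P_{h_k,\zeta^k}$, which is the exact step for the \textbf{moving anchor} $\bar z+\zeta^k$.

\begin{lemma}[Cost]\label{cost}
The steps of a subtree of height $j$ add up to a number in $[\tau_j,2\tau_j]$. The formal sum sampled at a node of height $j$ has mass at most $8\tau_j$, and the one in \eqref{alg5} has mass at most $s/2$. Including recursive calls, $\Anchor(\bar z,s)$ evaluates block $i$ at most $40\,n\ell QR_is$ times in expectation.
\end{lemma}

\begin{proof}
In a subtree of height $j$, the leaves contribute $\tau_j$ and every other level contributes $\theta\tau_j$. The total is $(1+j\theta)\tau_j$.

By induction on $k$, both $w^k-\bar z$ and $z^k-\bar z$ have mass at most $s$. This covers the roots and \eqref{alg5}. It also shows that $w^k-z^{k-1}$ and $z^k-w^k$ each have mass at most $h_k$. If $k$ has height $j<m$, all indices from $p(k)$ to $k$ lie in the subtree of $p(k)$. Hence $w^k-w^{p(k)}$ has mass at most $2\cdot2\tau_{j+1}=8\tau_j$.

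The total mass sampled directly by the call is therefore at most $8n(m+1)s+s/2\le10\,n\ell s$. Calls made at leaves evaluate nothing. The scales of the other recursive calls add up to $nm\theta s+s/2\le3s/4$. Since $10+\frac34\cdot40=40$, the last claim follows by induction on $m$.
\end{proof}

\subsection{Convergence}

\begin{lemma}[Relative Accuracy]\label{accuracy}
Let $s=\tau_m$ with $m\le\ell$, and put $\delta_m=\theta\delta+4\theta\max\{m,0\}$. Then $\delta_m\le\delta$, and for every $\bar z$ the point $x=\Anchor(\bar z,s)$ satisfies
\[
\rms{G(x)-Y_s(\bar z)}\le\delta_m\|Y_s(\bar z)\|.
\]
\end{lemma}

\begin{proof}
We have $\delta_m\le5\ell\theta\le\delta$. If $m\le0$, then $x=\bar z$, and \eqref{paramfacts} gives
\[
\|G(\bar z)-Y_s(\bar z)\|\le R\|\bar z-J_s(\bar z)\|=sR\|Y_s(\bar z)\|\le\theta\delta\|Y_s(\bar z)\|.
\]
Now let $m\ge1$ and assume the claim at all smaller scales. Put
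\[
g=\|Y_s(\bar z)\|,\qquad u=J_s(\bar z),\qquad\rho_k=\rms{\rho_{h_k,\zeta^k}(z^{k-1})},\qquad M=\max_{1\le k\le K}\rho_k.
\]
The procedure has finitely many outcomes, so $M<\infty$. The effects of sampling will be measured by
\begin{equation}\label{omega}
\omega=\frac{16M}{\theta\sqrt Q}=\frac{\theta M}{48\ell}.
\end{equation}
Let $T_{j,\zeta}$ be the composition, in preorder, of the exact steps of a subtree of height $j$, all taken with the same shift $\zeta$. It is nonexpansive by Lemma \ref{steps}(a).

\medskip\noindent\emph{Step 1: one node.} Let $k$ have height $j$. By \eqref{exact} and \eqref{alg4},
\[
z^k-P_{h_k,\zeta^k}(z^{k-1})=h_k\big(Y_{h_k}(\hat w^k)-G(x^k)\big).
\]
Lemma \ref{steps}(c) gives $\rms{Y_{h_k}(\hat w^k)}\le\rho_k$. Conditionally on its input, the call \eqref{alg3} has relative error at most $\delta$, and at most $\theta\delta$ at a leaf. In both cases we obtain
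\begin{equation}\label{onestep}
\rms{z^k-P_{h_k,\zeta^k}(z^{k-1})}\le\theta\tau_j\,\delta\rho_k,\qquad\rms{G(x^k)}\le2M.
\end{equation}
The second bound holds at every node. By \eqref{energy} and Lemma \ref{cost}, the conditional energy of $\xi^k$ therefore has expectation at most $32\tau_jM^2/Q=\theta^2\omega^2\tau_j/8$.

Both $z^{k-1}$ and $\zeta^{p(k)}$ are determined before $\xi^k$ is drawn. So we may apply Lemma \ref{shift} conditionally and then take expectations. Using $h_k\ge\theta\tau_j$ in \eqref{shiftrho} and $t=2\tau_j$ in \eqref{shiftT}, we get
\begin{gather}
\rho_k\le\rms{\rho_{h_k,\zeta^{p(k)}}(z^{k-1})}+\omega,\label{noderho}\\
\rms{T_{j,\zeta^k}(z^{k-1})-T_{j,\zeta^{p(k)}}(z^{k-1})}\le\theta\tau_j\,\omega.\label{nodeT}
\end{gather}

\medskip\noindent\emph{Step 2: positions within one tree.} Fix one of the $n$ trees. Let $\bar\rho$ be the largest $\rho_k$ in it, and put $\Delta=\delta\bar\rho+\omega$. For a node $k$ of height $j$, let $k^+$ be the last node of its subtree. We claim that
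\begin{equation}\label{subtree}
\rms{z^{k^+}-T_{j,\zeta^k}(z^{k-1})}\le(j+1)\theta\tau_j\Delta.
\end{equation}
For a leaf this follows from \eqref{onestep}. Let $j\ge1$ and assume the claim at height $j-1$. The children of $k$ are $a=k+1$ and $b=a^++1$, and $b^+=k^+$. Define
\[
v^1=P_{h_k,\zeta^k}(z^{k-1}),\qquad v^2=T_{j-1,\zeta^k}(v^1),\qquad v^3=T_{j-1,\zeta^k}(v^2)=T_{j,\zeta^k}(z^{k-1}).
\]
Use \eqref{onestep} at $k$. At each child, use the claim, then \eqref{nodeT}, then nonexpansiveness of $T_{j-1,\zeta^k}$. This gives
\begin{align*}
\rms{z^{a-1}-v^1}&\le\theta\tau_j\,\delta\bar\rho,\\
\rms{z^{b-1}-v^2}&\le\theta\tau_{j-1}(j\Delta+\omega)+\rms{z^{a-1}-v^1},\\
\rms{z^{k^+}-v^3}&\le\theta\tau_{j-1}(j\Delta+\omega)+\rms{z^{b-1}-v^2}.
\end{align*}
Since $\tau_j=2\tau_{j-1}$, all three left sides are at most $(j+1)\theta\tau_j\Delta$. This proves \eqref{subtree}.

\medskip\noindent\emph{Step 3: residuals within one tree.} Keep the notation of Step 2. By Lemma \ref{steps}(b),
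\[
\|H_{\zeta^k}(v^2)\|+\|Y_s(\bar z+\zeta^k)\|\le\|H_{\zeta^k}(v^1)\|+\|Y_s(\bar z+\zeta^k)\|=\rho_{h_k,\zeta^k}(z^{k-1}).
\]
Apply \eqref{noderho} at the two children, followed by Lemma \ref{steps}(b) with $v=v^1$ and $v=v^2$ respectively. Their steps are at least $\theta\tau_{j-1}$, so
\[
\max\{\rho_a,\rho_b\}\le\rho_k+\frac{(j+1)\theta\tau_j\Delta}{\theta\tau_{j-1}}+\omega\le\rho_k+(2j+3)\Delta.
\]
Along a path from the root these increments add up to at most $(m^2+4m)\Delta\le2\ell^2\Delta=\bar\rho/2+2\ell^2\omega$. Writing $\rho_{\rm root}$ for the value at the root, we conclude that
\begin{equation}\label{treebound}
\bar\rho\le2\rho_{\rm root}+4\ell^2\omega,\qquad\Delta\le2\delta\rho_{\rm root}+2\omega.
\end{equation}

\medskip\noindent\emph{Step 4: successive trees.} Let $e_t$ be the $L^2$ distance from $u$ of the iterate after $t$ trees, so that $e_0=sg$. Consider tree number $t+1$. Its root has step $\theta s$ and parent shift $0$, and $H_0(u)=0$. So \eqref{noderho} and Lemma \ref{steps}(b) with $v=u$ give
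\begin{equation}\label{root}
\rho_{\rm root}\le\frac{e_t}{\theta s}+g+\omega,\qquad\text{and hence}\qquad\Delta\le2\delta\Big(\frac{e_t}{\theta s}+g\Big)+3\omega.
\end{equation}
The map $T_{m,0}$ fixes $u$. Its Lipschitz constant is at most $\prod_k(1-h_k/s)\le\exp(-1)<3/8$. By \eqref{nodeT} and \eqref{subtree} at the root,
\[
e_{t+1}\le\tfrac38e_t+(\ell+2)\theta s\Delta\le\tfrac12e_t+\theta s\big(\tfrac18g+4\ell\omega\big).
\]
Here we used $2\delta(\ell+2)\le1/8$ and $3(\ell+2)\le4\ell$, both valid for $\ell\ge6$. It follows that
\begin{equation}\label{rounds}
e_t\le2^{-t}sg+\theta s\big(\tfrac14g+8\ell\omega\big),\qquad0\le t\le n.
\end{equation}
Combining \eqref{treebound}, \eqref{root}, \eqref{rounds} and \eqref{omega}, we find
\[
M\le\frac{2g}{\theta}+\frac52g+(4\ell^2+16\ell+2)\omega\le\frac{3g}{\theta}+7\ell^2\omega\le\frac{3g}{\theta}+\frac M2.
\]
Thus $M\le6g/\theta$ and $\omega\le g/(8\ell)$. Since $2^{-n}=\theta$, inequality \eqref{rounds} yields
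\[
\rms{z^K-u}=e_n\le\tfrac94\theta sg.
\]

\medskip\noindent\emph{Step 5: the output.} Put $w=(\bar z+z^K)/2$. Since $(\bar z+u)/2=u+\frac s2G(u)$, the identity in \eqref{yosida} gives $Y_{s/2}((\bar z+u)/2)=Y_s(\bar z)$. Hence
\[
\rms{Y_{s/2}(w)-Y_s(\bar z)}\le e_n/s\le\tfrac94\theta g.
\]
The sampling error $\hat w-w$ has expected energy at most $2sM^2/Q$. By \eqref{shiftY},
\[
\rms{Y_{s/2}(\hat w)-Y_{s/2}(w)}\le\sqrt8\,M/\sqrt Q\le\theta\omega\le\tfrac34\theta g.
\]
So $\rms{Y_{s/2}(\hat w)-Y_s(\bar z)}\le3\theta g$. The induction hypothesis for the call in \eqref{alg5} now gives
\[
\rms{G(x)-Y_s(\bar z)}\le\delta_{m-1}(1+3\theta)g+3\theta g\le(\delta_{m-1}+4\theta)g=\delta_mg.\qedhere
\]
\end{proof}

\begin{theorem}[Block Coordinate Complexity]\label{main}
There is an absolute constant $C$ such that the following hold under Condition \ref{cond}.
\begin{enumerate}
\item[(a)] Suppose that $G$ has a zero within distance $D$ of $\bar z$, and let $S=2D/\eps$. Then $x=\Anchor(\bar z,S)$ satisfies $\E\|G(x)\|^2\le\eps^2$. For every $i$, the expected number of evaluations of $G_i$ is at most
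\[
C\,\frac{R_iD}{\eps}\,\log^{16}\Big(2+\frac{RD}{\eps}\Big).
\]
\item[(b)] Suppose that $G$ is $\mu$-strongly monotone. Let $S=3/\mu$ and $\bar z^{t+1}=\Anchor(\bar z^t,S)$. Then $\E\|G(\bar z^t)\|^2\le4^{-t}\|G(\bar z^0)\|^2$. Each call evaluates $G_i$ at most $C(R_i/\mu)\log^{16}(2+R/\mu)$ times in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $n=O(\ell)$ and $Q=O(\ell^{14})$, so the counts follow from Lemma \ref{cost}. Lemma \ref{accuracy} gives $\rms{G(x)}\le2\|Y_S(\bar z)\|$. In case (a), this is at most $2D/S=\eps$ by \eqref{yosida}.

In case (b), let $u=J_S(\bar z)$, so that $\bar z-u=SG(u)$. Strong monotonicity gives $\langle G(\bar z),G(u)\rangle\ge(1+\mu S)\|G(u)\|^2$. Hence $\|Y_S(\bar z)\|\le\|G(\bar z)\|/4$. Apply this conditionally at each restart.
\end{proof}

\begin{remark}
In terms of an expected budget $B$ of block evaluations, part (a) is the accelerated rate $\E\|G(x)\|^2=\widetilde O(R_\Sigma^2D^2/B^2)$. With the same budget, EAG guarantees $O(N^2R^2D^2/B^2)$. Since one may always take $R_i\le R$, the new bound is never worse except for logarithms. The global Lipschitz constant has been replaced by the average $R_\Sigma/N$ of the block constants.
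\end{remark}

\section{Block-Separable Constraints}

We now consider the inclusion $0\in G(z)+A(z)$, where $A(z)=A_1(z_1)\times\dots\times A_N(z_N)$. Each $A_i$ is maximally monotone, and its resolvents are available. For example, $A_i$ may be the normal cone of the strategy set of player $i$. Condition \ref{cond} is still assumed on all of $\Z$. Write $J^A_s=(I+sA)^{-1}$, and let $U_s(a,\zeta)$ be the unique solution $u$ of
\[
0\in G(u+\zeta)+A(u)+\frac{u-a}{s},\qquad\text{equivalently}\qquad u=J^A_s\big(a-sG(u+\zeta)\big).
\]
As a function of $a$, this is a resolvent of the maximally monotone operator $G(\cdot+\zeta)+A$, so it is nonexpansive.

\begin{lemma}\label{shiftA}
Let $\xi$ be admissible, with $\xi_i\equiv0$ whenever $hR_i>1$. Then
\[
\E\|U_h(a,\zeta+\xi)-U_h(a,\zeta)\|^2\le3h\,\En(\xi).
\]
\end{lemma}

\begin{proof}
Put $X(\zeta)=G(U_h(a,\zeta)+\zeta)$. Let $\Delta U$ and $\Delta X$ be the changes in $U_h$ and $X$ when the shift changes by a vector $v$. Monotonicity of $A$, and then of $G$, gives
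\begin{equation}\label{twomono}
\|\Delta U\|^2\le-h\langle\Delta X,\Delta U\rangle\le h\langle\Delta X,v\rangle.
\end{equation}
Suppose that $v$ is supported on a block $i$ with $hR_i\le1$. Since $\|\Delta X_i\|\le R_i(\|\Delta U\|+\|v\|)$, inequality \eqref{twomono} gives $\|\Delta U\|^2\le(\|\Delta U\|+\|v\|)\|v\|$. Hence $\|\Delta U\|\le2\|v\|$ and $\|\Delta X_i\|\le3R_i\|v\|$. Now take $v=\xi$ in \eqref{twomono} and use the first part of Lemma \ref{loo}.
\end{proof}

The iterates are no longer linear in past values of $G$, so we use a recursion with short histories. Fix an integer $b\ge2$. In this section, set
\[
\delta=\frac1{8b},\qquad\gamma=\frac1{128b^3},\qquad Q=\frac3{\gamma^2},\qquad n=1+\lceil2b\log(32b^2)\rceil.
\]
The procedure $\Prox(a,y,\hat y,s)$ receives a computed point $\hat y$. The vectors $a$ and $y$ are stored as formulas, and their blocks are computed only on demand. If $sR\le\delta$, the procedure returns $\hat y$. Otherwise it sets $h=s/b$ and $y^0=y$, and performs for $k=1,\dots,n$ the updates
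\begin{align*}
w^k&=y^{k-1}+\tfrac1b(a-y^{k-1}),\\
\hat y^k_i&=\hat y_i+\frac{\chi^k_i}{p_i}\,(y^{k-1}_i-y_i)\qquad(1\le i\le N),\\
x^k&=\Prox(w^k,y^{k-1},\hat y^k,h),\\
y^k&=J^A_h\big(w^k-hG(x^k)\big).
\end{align*}
Here the $\chi^k_i$ are fresh independent Bernoulli variables with means $p_i=\min\{1,QhR_i\}$. The vectors $w^k$ and $y^k$ are stored as formulas. The procedure returns $x^n$.

\begin{lemma}\label{proxacc}
Let $\zeta=\hat y-y$ and $u=U_s(a,\zeta)$. The output $x$ of $\Prox(a,y,\hat y,s)$ satisfies
\[
\rms{J^A_s(a-sG(x))-u}\le\delta\|y-u\|.
\]
\end{lemma}

\begin{proof}
If $sR\le\delta$, the left side is at most $s\|G(y+\zeta)-G(u+\zeta)\|\le\delta\|y-u\|$. Otherwise assume the claim at scale $h$, and put $e_k=\rms{y^k-u}$.

The shift in the $k$th recursive call is $\hat y^k-y^{k-1}=\zeta+\xi^k$. Given the past, $\xi^k$ is admissible, has energy at most $\|y^{k-1}-y\|^2/(Qh)$, and vanishes on blocks with $hR_i>1$. Let $v^k=U_h(w^k,\zeta+\xi^k)$. Since $u=U_h(u+(a-u)/b,\zeta)$, nonexpansiveness and Lemma \ref{shiftA} give
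\[
\rms{v^k-u}\le\big(1-\tfrac1b\big)e_{k-1}+\gamma(e_{k-1}+e_0).
\]
The induction hypothesis gives $\rms{y^k-v^k}\le\delta(e_{k-1}+\rms{v^k-u})$. Because $\gamma\le\delta$ and $1/b=8\delta$,
\[
e_k\le(1+\delta)\big[(1-7\delta)e_{k-1}+\gamma e_0\big]+\delta e_{k-1}\le\big(1-\tfrac1{2b}\big)e_{k-1}+2\gamma e_0.
\]
Hence $e_k\le(\exp(-k/(2b))+4b\gamma)e_0$. In particular, $e_{n-1}$ and $e_n$ are at most $e_0/(16b^2)$.

The last update says that $(w^n-y^n)/h-G(x^n)\in A(y^n)$. Equivalently,
\[
y^n=J^A_s\big(a+(b-1)(y^{n-1}-y^n)-sG(x^n)\big).
\]
Therefore $\rms{J^A_s(a-sG(x^n))-u}\le(b-1)(e_{n-1}+e_n)+e_n\le\delta e_0$.
\end{proof}

\begin{theorem}[Constrained Complexity]\label{constrained}
Suppose that $G+A$ has a zero within distance $D$ of $\bar z$, and let $\kappa=16+RD/\eps$. There is a randomized method that returns a point $z$ with $\E\operatorname{dist}(0,G(z)+A(z))^2\le\eps^2$. For every $i$, its expected number of evaluations of $G_i$ is at most
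\[
\Big(1+\frac{R_iD}{\eps}\Big)\exp\Big(C\sqrt{\log\kappa\,\log\log\kappa}\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $s=2D/\eps$ and $u=U_s(\bar z,0)$. The identity minus a resolvent is nonexpansive and vanishes at zeros, so $\|u-\bar z\|\le D$. Put $F(v)=G(v)+(v-\bar z)/s$ and $L=R+1/s$.

Starting from $y=\bar z$, repeatedly call $x=\Prox(\bar z,y,y,s)$ and replace $y$ by $J^A_s(\bar z-sG(x))$, computed with one full evaluation of $G$. By Lemma \ref{proxacc}, $O(\log\kappa)$ repetitions give $\rms{y-u}\le\eps/(16L)$. Return $z=J^A_{1/L}(y-F(y)/L)$.

This last map is $2$-Lipschitz and fixes $u$, so $\|z-u\|\le2\|y-u\|$. The vector $L(y-z)+F(z)-F(y)$ lies in $F(z)+A(z)$ and has norm at most $6L\|y-u\|$. Consequently
\[
\operatorname{dist}(0,G(z)+A(z))\le6L\|y-u\|+\frac{\|z-\bar z\|}{s}\le8L\|y-u\|+\frac\eps2,
\]
which proves the accuracy claim.

The recursion has depth at most $m=1+\lceil\log_b(16\kappa)\rceil$. At any time, the stored formulas involve at most $mn$ points, namely the points $x^k$ of the calls that are still running. Since $A$ is separable, block $i$ of all these formulas can be computed with at most $mn$ evaluations of $G_i$. At depth $j=1,\dots,m$ there are at most $n^j$ sampling steps, and each selects block $i$ with probability at most $QR_is/b^j$. One top-level call therefore costs at most $m^2nQ(n/b)^mR_is$ expected evaluations of $G_i$.

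Take $b=\lceil\exp\sqrt{\log\kappa\log\log\kappa}\,\rceil$. Since $n/b=O(\log b)$, the logarithm of $m^2nQ(n/b)^m$ is $O(\sqrt{\log\kappa\log\log\kappa})$. The same bound absorbs the $O(\log\kappa)$ repetitions.
\end{proof}

\subsection{Discussion}

The recursion $\Prox$ loses a factor $O(\log b)$ at each level. The trees in $\Anchor$ avoid this loss, since nearly all of their length lies in leaves, which need no recursion. They do so at the price of long histories, which can be sampled without bias because formal sums are linear. We do not know whether polylogarithmic overhead is possible with constraints.

\section{Lower Bounds}

In this section the starting point is $0$. An algorithm may choose its indices, query points and output in any way. As usual for dimension-free bounds, the blocks have large dimension.

\begin{theorem}[Randomized Methods]\label{randlower}
Let $\eps\le D\min_iR_i/12$, and let the block dimensions be sufficiently large. Suppose that a randomized algorithm achieves $\E\|G(x)\|^2\le\eps^2$ for every $G$ that satisfies Condition \ref{cond} and has a zero of norm at most $D$. Then, for some such $G$, it makes at least $R_\Sigma D/(96\eps)$ block evaluations in expectation.
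\end{theorem}

\begin{proof}
We first build one block. Let $u_1,\dots,u_n$ be a uniformly random orthonormal family in $\mathbb{R}^d$. Let $\vartheta=1/(4n)$ and $\psi(t)=\min\{\max\{t-\vartheta,0\},1\}$, and let $\Pi$ be the projection onto the ball of radius $2\sqrt n$ about $0$. Define
\[
F(v)=v-u_1-\sum_{j=1}^{n-1}\psi(\langle u_j,\Pi v\rangle)\,u_{j+1}.
\]
The map $I-F$ is nonexpansive and has values of norm at most $\sqrt n$. So $F$ is monotone and $2$-Lipschitz. It vanishes at $v^*=\sum_j(1-(j-1)\vartheta)u_j$, and $\|v^*\|\le\sqrt n$. We claim that
\begin{equation}\label{chain}
\langle u_n,\Pi v\rangle\le\vartheta\quad\Longrightarrow\quad\|F(v)\|\ge\frac1{2\sqrt n}.
\end{equation}
If $\|v\|>2\sqrt n$, then $\|F(v)\|\ge\sqrt n$. Otherwise $\Pi v=v$. Since $\psi$ is $1$-Lipschitz, induction along the chain gives
\[
\tfrac12\le|\langle u_n,v-v^*\rangle|\le\sum_{j=1}^n|\langle u_j,F(v)\rangle|\le\sqrt n\,\|F(v)\|,
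\]
which proves \eqref{chain}.

Now put $n_i=\lfloor R_iD/(12\eps)\rfloor\ge1$, $n_\Sigma=\sum_in_i$ and $a=D/\sqrt{n_\Sigma}$. Take independent operators $F_i$ as above with $n=n_i$, and let $G_i(z)=\frac12R_ia\,F_i(z_i/a)$. Then $G$ satisfies Condition \ref{cond} and has a zero of norm at most $D$.

Append to the run one query to each block at the output. Consider a modified oracle that answers the $t$th query $v^t$ to $F_i$ using only the terms $j<t$ of the sum. That answer depends on the $i$th family only through $u_1,\dots,u_t$. In the modified run, $v^t$ is therefore determined by $u_1,\dots,u_{t-1}$, the other families and the random seed. Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d_i-n_i$. By Chebyshev's inequality,
\[
\mathbb{P}\big(\langle u_j,\Pi v^t\rangle>\vartheta\big)\le\frac{64n_i^3}{d_i-n_i},\qquad t\le j\le n_i.
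\]
For large dimensions, with probability at least $3/4$ none of these finitely many events occurs. In that case the modified run and the true run coincide. Moreover, by \eqref{chain}, each block evaluated fewer than $n_i$ times before the output satisfies
\[
\|G_i(x)\|^2\ge\frac{R_i^2a^2}{16n_i}\ge9\eps^2\,\frac{n_i}{n_\Sigma}.
\]

Suppose that the expected number of evaluations is at most $n_\Sigma/4$ on every instance. With probability at least $1/2$, the algorithm then makes at most $n_\Sigma/2$ evaluations. When it does, the sum of $n_i$ over the blocks evaluated fewer than $n_i$ times is at least $n_\Sigma/2$. Averaging over instances gives $\E\|G(x)\|^2\ge\frac14\cdot\frac92\eps^2>\eps^2$, a contradiction. Finally, $n_\Sigma\ge R_\Sigma D/(24\eps)$.
\end{proof}

\begin{theorem}[Deterministic Methods]\label{detlower}
Let $K\ge N\ge4$ and $r,D>0$, and let every block have dimension at least $5K$. Consider a deterministic algorithm that makes at most $K$ block evaluations. There is a bilinear problem \eqref{saddle}, with $R_i=r$ for all $i$ and a saddle point of norm $D$, on which its output $x$ satisfies
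\[
\|G(x)\|\ge\frac{N^{3/2}rD}{40K}.
\]
\end{theorem}

\begin{proof}
Give $\lfloor N/2\rfloor$ blocks to the minimizing player and the rest to the maximizing player. Put $q=\lfloor N/4\rfloor$, and let $n$ be the least even integer with $nq>K$. Then $nq\le2K$. Pad the run with queries at the output until it has $nq$ queries, and divide these into $n$ phases of $q$ queries.

We will choose orthonormal vectors $u^1,\dots,u^n\in\Z$. Those of even index are supported on minimizing blocks, and those of odd index on maximizing blocks. Let $\lambda=r\sqrt q/2$ and $a=D\sqrt{2/n}$, and define
\begin{equation}\label{skew}
G(z)=\lambda\sum_{j=1}^n\big(c_{j+1}(z)-c_{j-1}(z)\big)u^j,
\end{equation}
where $c_j(z)=\langle u^j,z\rangle$ for $1\le j\le n$, $c_0=a$ and $c_{n+1}=0$. The linear part of $G$ is skew-symmetric and exchanges the two players' spaces. So $G$ is the saddle operator of a bilinear function plus a linear term. It vanishes at $a\sum_{j\text{ even}}u^j$, which has norm $D$. The coefficients of odd index in \eqref{skew} add up to $\lambda(c_n(z)-a)$. By the Cauchy--Schwarz inequality,
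\begin{equation}\label{skewlower}
c_n(z)=0\quad\Longrightarrow\quad\|G(z)\|\ge\frac{\lambda a}{\sqrt{n/2}}=\frac{2\lambda D}{n}.
\end{equation}

During phase $j$, the vectors $u^1,\dots,u^{j-1}$ are already fixed. Answer each query as if $c_j,\dots,c_n$ vanished at the query point and $u^j$ vanished on the queried block. By \eqref{skew}, this determines the answer. At the end of the phase, at least $q$ blocks of the required player have not been queried during it. Support $u^j$ on $q$ of them. In each, choose a vector of norm $q^{-1/2}$ orthogonal to the corresponding block of all query points so far and of $u^1,\dots,u^{j-1}$. There are at most $4K$ such constraints, so this is possible. All answers are then consistent with \eqref{skew}, and $c_n(x)=0$.

For each $i$, the vectors $u^1_i,\dots,u^n_i$ are mutually orthogonal and have norm at most $q^{-1/2}$. Hence $G_i$ is Lipschitz with constant $2\lambda q^{-1/2}=r$. Since $n\le2K/q$ and $q\ge N/7$, inequality \eqref{skewlower} gives
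\[
\|G(x)\|\ge\frac{rq^{3/2}D}{2K}\ge\frac{N^{3/2}rD}{40K}.\qedhere
\]
\end{proof}

EAG with $R=r\sqrt N$ matches this bound. For equal constants and $\eps\le rD/40$, the dimension-free complexity of monotone equations is therefore
\[
\Theta\big(N^{3/2}rD/\eps\big)\ \text{ for deterministic methods},\qquad\widetilde\Theta\big(NrD/\eps\big)\ \text{ for randomized methods}.
\]

\begin{remark}
A polynomial separation from the usual full-operator methods also holds for scalar coordinates. Let $N\ge4$ be a power of two and let $n\le N$ be even. In \eqref{skew}, take each player's vectors to be distinct rows of a normalized Hadamard matrix of order $N/2$. Every coordinate of $G$ is then Lipschitz with constant $r=2\lambda\sqrt{n/N}$. Consider a method whose points stay in the span of earlier values of $G$, such as EAG with a fixed or moving anchor. After fewer than $n$ full evaluations it has $c_n=0$, so $\|G\|\ge r\sqrt N D/n^{3/2}$. For fixed $rD/\eps$ it needs $\Omega(N^{4/3})$ coordinate evaluations, whereas Theorem \ref{main} uses $\widetilde O(N)$.
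\end{remark}

\section{Conclusion}

Block sampling preserves anchored acceleration and lowers its oracle cost for general monotone operators. Up to logarithms, each block need only be evaluated as often as its own Lipschitz constant requires, and the resulting total is optimal. This establishes, in the block oracle model, the efficiency gain that motivated the stochastic moving anchor of \cite{acs25}.

These are results on oracle complexity. The constants and the power of the logarithm are large, the method stores past points, and we make no claim about its practical speed. Natural next steps are a single-loop method with the same guarantee, polylogarithmic overhead under constraints, and matching lower bounds for scalar coordinates.

\begin{thebibliography}{99}

\bibitem{am} A. Alacaoglu and Y. Malitsky, \emph{Stochastic variance reduction for variational inequality methods}, COLT, 2022.

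\bibitem{acs23} J. K. Alcala, Y. T. Chow, and M. Sunkula, \emph{Moving anchor extragradient methods for smooth structured minimax problems}, arXiv:2308.12359, 2023.

\bibitem{acs25} J. K. Alcala, Y. T. Chow, and M. Sunkula, \emph{Stochastic moving anchor algorithms and a Popov's scheme with moving anchor}, arXiv:2506.07290, 2025.

\bibitem{allenzhu} Z. Allen-Zhu, \emph{How to make the gradients small stochastically: Even faster convex and nonconvex SGD}, NeurIPS, 2018.

\bibitem{aqry} Z. Allen-Zhu, Z. Qu, P. Richt\'arik, and Y. Yuan, \emph{Even faster accelerated coordinate descent using non-uniform sampling}, ICML, 2016.

\bibitem{silver} J. M. Altschuler and P. A. Parrilo, \emph{Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule}, J. ACM \textbf{72} (2025).

\bibitem{afkt} H. Asi, V. Feldman, T. Koren, and K. Talwar, \emph{Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry}, ICML, 2021.

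\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex analysis and monotone operator theory in Hilbert spaces}, 2nd ed., Springer, 2017.

\bibitem{bousquet} O. Bousquet and A. Elisseeff, \emph{Stability and generalization}, J. Mach. Learn. Res. \textbf{2} (2002), 499--526.

\bibitem{cad} X. Cai, A. Alacaoglu, and J. Diakonikolas, \emph{Variance reduced Halpern iteration for finite-sum monotone inclusions}, ICLR, 2024.

\bibitem{cjst} Y. Carmon, Y. Jin, A. Sidford, and K. Tian, \emph{Variance reduction for matrix games}, NeurIPS, 2019.

\bibitem{chenluo} L. Chen and L. Luo, \emph{Near-optimal algorithms for making the gradient small in stochastic minimax optimization}, J. Mach. Learn. Res. \textbf{25} (2024), no. 387, 1--44.

\bibitem{rem} J. Diakonikolas, \emph{A block coordinate and variance-reduced method for generalized variational inequalities of Minty type}, arXiv preprint, 2024.

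\bibitem{halpern} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. \textbf{73} (1967), 957--961.

\bibitem{hja} E. Y. Hamedani, A. Jalilzadeh, and N. S. Aybat, \emph{Randomized primal-dual methods with adaptive step sizes}, AISTATS, 2023.

\bibitem{kll} G. Kotsalis, G. Lan, and T. Li, \emph{Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation}, SIAM J. Optim. \textbf{32} (2022).

\bibitem{leekim21} S. Lee and D. Kim, \emph{Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems}, NeurIPS, 2021.

\bibitem{leekim26} S. Lee and D. Kim, \emph{Accelerated algorithms for stochastic monotone inclusions with fixed queries}, arXiv:2609.35631, 2026.

\bibitem{leesidford} Y. T. Lee and A. Sidford, \emph{Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, FOCS, 2013.

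\bibitem{lrs} R. Luo, A. Rodomanov, and S. U. Stich, \emph{Efficient gradient methods for distributed saddle problems}, arXiv:2605.18604, 2026.

\bibitem{nemirovsky} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity \textbf{8} (1992), 153--175.

\bibitem{nesterov} Yu. Nesterov, \emph{Efficiency of coordinate descent methods on huge-scale optimization problems}, SIAM J. Optim. \textbf{22} (2012), 341--362.

\bibitem{bach} B. Palaniappan and F. Bach, \emph{Stochastic variance reduction methods for saddle-point problems}, NeurIPS, 2016.

\bibitem{rockafellar} R. T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim. \textbf{14} (1976), 877--898.

\bibitem{coder} C. Song and J. Diakonikolas, \emph{Cyclic coordinate dual averaging with extrapolation}, SIAM J. Optim. \textbf{33} (2023).

\bibitem{tdlpopov} Q. Tran-Dinh and Y. Luo, \emph{Halpern-type accelerated and splitting algorithms for monotone inclusions}, arXiv:2110.08150, 2021.

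\bibitem{tdlblock} Q. Tran-Dinh and Y. Luo, \emph{Randomized block-coordinate optimistic gradient algorithms for root-finding problems}, arXiv preprint, 2023.

\bibitem{tdnt} Q. Tran-Dinh and N. Nguyen-Trung, \emph{Accelerated extragradient-type methods, Part 2: Generalization and sublinear convergence rates under co-hypomonotonicity}, arXiv:2501.04585, 2025.

\bibitem{ws} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, NeurIPS, 2016.

\bibitem{yoonloizou} T. Yoon and N. Loizou, \emph{Dual-anchor acceleration is near-optimal for stochastic monotone root-finding}, arXiv:2609.36033, 2026.

\bibitem{yoonryu} T. Yoon and E. K. Ryu, \emph{Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm}, ICML, 2021.

\bibitem{zhangxiao} Y. Zhang and L. Xiao, \emph{Stochastic primal-dual coordinate method for regularized empirical risk minimization}, J. Mach. Learn. Res. \textbf{18} (2017).

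\bibitem{zhou} Q. Zhou, \emph{Optimal oracle complexity for finite-sum monotone inclusions}, arXiv:2610.05038, 2026.

\end{thebibliography}

\end{document}
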